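# Meta Reinforcement Learning with Finite Training Goals – a Path Widening Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In meta reinforcement learning, an agent is trained on finitely many tasks and then faces a new task from the same distribution. Rimon, Tamar and Adler proposed planning against a kernel density estimate (KDE) of this distribution. Their guarantee requires a smooth density and a number of tasks exponential in the task dimension $d$. We determine how far it can be improved on their motivating domain, navigation to a hidden goal.

Suppose the agent has $T$ steps and can travel $\Lambda$ goal radii in total. For arbitrary goal distributions and fixed accuracy, we prove that $d\min\{T,\sqrt d\,\Lambda\}$ training tasks are necessary and sufficient, up to logarithmic factors. For fine time steps this number is $d^{3/2}\Lambda$, and KDE planning followed by a small random shift attains it. In the plane, the same method attains the minimax regret $T\sqrt{\Lambda/n}$, up to logarithms, from $\Lambda\le n\le\min\{T,\Lambda^3\}$ tasks. Planning against the unsmoothed training set can require nearly $\Lambda^2$ tasks instead of $\Lambda$.

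## 1 Introduction

An agent that knows which tasks are likely can explore far more efficiently than one that does not. In meta reinforcement learning (meta RL) this knowledge comes from training tasks, and the benchmark is the Bayes-optimal policy for the unknown task distribution [3]. A basic question is how many training tasks it takes to approach this benchmark.

Tamar, Soudry and Zisselman [2] gave bounds that are in general exponential in the horizon. Rimon, Tamar and Adler [1] smoothed the $n$ training tasks with a Gaussian kernel and planned against the result. For an $\alpha$-Hölder density in dimension $d$, they obtained regret of order $T(\log n/n)^{\alpha/(2\alpha+d)}$. They drew two conclusions: the task dimension controls the sample size exponentially, and smoothing is a useful regularizer.

Their running example is the HalfCircle domain [4], in which a point agent looks for a small disc centered somewhere on a half-circle. In one experiment they apply KDE to the goal positions in $\mathbb R^2$ and observe a large gain. Their bounds do not cover this experiment, since the prior has no planar density and the cost is discontinuous in the goal. Nor do they show that training without smoothing is worse.

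We study this domain with an arbitrary goal distribution in any dimension, and prove three results.

1. **The dimension enters with exponent $3/2$.** At fixed accuracy, the sample complexity is $d\min\{T,\sqrt d\Lambda\}$ up to logarithms (Corollary 7).
2. **In the plane the optimal rate is $n^{-1/2}$.** The minimax regret is $T\sqrt{\Lambda/n}$ up to logarithms for $\Lambda\le n\le\min\{T,\Lambda^3\}$ (Theorems 5 and 8). The planar rate in [1] is at best $n^{-1/4}$.
3. **Smoothing gives a nearly quadratic saving.** There is a planar prior for which every policy that is optimal on the training set fails, even with about $\Lambda^2/\log\Lambda$ tasks (Theorem 9).

Our analysis never shows that the KDE is close to the prior. It rests on a geometric fact: a small detour makes any search path sweep a slightly wider region. An optimal path therefore cannot narrowly miss much probability mass, and this controls its generalization error.

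## 2 Background

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $|A|$ is volume or cardinality. $B(x)$ is the closed unit ball around $x$, with $B=B(0)$, and $N_\rho(X)=\{\theta:\operatorname{dist}(\theta,X)\le\rho\}$. $G$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change between lines. We write $a\lesssim b$ for $a\le C(\log n)^Cb$.

### 2.1 Kernel Density Estimation

Let $f_n$ be the empirical distribution of i.i.d. samples $\theta_1,\dots,\theta_n\sim f$. The Gaussian KDE with bandwidth $h$ is $\widehat f=f_n*\mathcal N(0,h^2I)$. Its expectation is $\bar f=f*\mathcal N(0,h^2I)$. We quote the following result for comparison only.

**Theorem 1** ([1, Theorem 6]). *Let $f$ be a bounded $\alpha$-Hölder density, $0<\alpha\le1$, on a bounded parameter set $\Theta\subset\mathbb R^d$, and let costs lie in $[0,1]$. For a suitable $h$, with probability at least $1-1/n$, the Bayes-optimal policy for $\widehat f$ has regret at most $2T|\Theta|C_d(\log n/n)^{\alpha/(2\alpha+d)}$. Here $C_d$ depends on $d$, $\Theta$ and the Hölder parameters.*

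### 2.2 Three Standard Inequalities

**(I1) Chernoff's lower tail.** Let $n$ i.i.d. variables in $[0,\omega]$ have mean $\mu$ and sample mean $\widehat\mu$. With probability at least $1-e^{-z}$,
$$\mu-\widehat\mu\le\sqrt{2\omega z\widehat\mu/n}+2\omega z/n.$$

**(I2) Information and bias** [7]. If $F(\cdot,y)$ is $\sigma$-Lipschitz for every $y$, and $G'$ is a copy of $G$ independent of $Y$, then
$$\mathbb EF(G,Y)\le\mathbb EF(G',Y)+\sigma\sqrt{2I(G;Y)}.$$
This combines Gaussian concentration with the Donsker–Varadhan formula.

**(I3) The Hardy–Littlewood inequality.** For a finite measure $\mu$ on $\mathbb R$, let $\mathsf M\mu(z)=\sup_{r>0}\mu([z-r,z+r])/(2r)$. Then $|\{\mathsf M\mu>y\}|\le3\mu(\mathbb R)/y$ for all $y>0$.

## 3 Problem Statement

A task is a goal $\theta\in\mathbb R^d$, where $d\ge2$. We measure distance in goal radii. The agent starts at $s_0=0$ and plays one episode of $T$ steps. At step $t$ it chooses $a_t$ with $\|a_t\|\le v$ and moves to $s_{t+1}=s_t+a_t$. It then observes the cost $c_t=\mathbf 1\{\|s_{t+1}-\theta\|>1\}$. Its *range* is $\Lambda=Tv$, and we assume $\Lambda\ge1$. This is Example 3 of [1] with a speed limit and an unrestricted goal position.

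A *path* is a sequence $x_0=0,x_1,\dots,x_T$ with $\|x_t-x_{t-1}\|\le v$. Write $X_t=\{x_1,\dots,x_t\}$. Let $\tau_\rho(x,\theta)$ be the first $t\ge1$ with $\|x_t-\theta\|\le\rho$, or $T+1$ if there is none. For a probability measure $\mu$, define
$$V_\rho(\mu,x)=\frac1T\sum_{t=1}^T\mu(N_\rho(X_t))=\frac1T\,\mathbb E_{\theta\sim\mu}\big[T+1-\tau_\rho(x,\theta)\big].$$

A deterministic policy follows some fixed path for as long as all costs equal $1$. It can do no better than to stop at the first zero cost, which gives expected total cost $T(1-V_1(f,x))$ under the prior $f$. We therefore identify policies with possibly random paths. An optimal path exists by compactness and upper semicontinuity.

### 3.1 The Learning Problem

The learner knows $d,T,v$ and receives $n$ independent goals from an unknown Borel probability measure $f$. We make no assumption on $f$. The regret of a policy $\pi$ is
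$$\mathcal R(\pi)=T\Big(\max_xV_1(f,x)-\mathbb E_{x\sim\pi}V_1(f,x)\Big).$$
Let $n^*(\varepsilon)$ be the least $n$ for which some learner has $\mathbb E\mathcal R\le\varepsilon T$ for every $f$.

An *empirical risk minimizer* (ERM) is a policy that is Bayes optimal for $f_n$. Unions of $T$ balls have VC dimension $O(dT\log 2T)$ [5], so uniform convergence gives
$$\mathbb E\mathcal R(\mathrm{ERM})\le CT\sqrt{dT\log(2T)/n}.\tag{1}$$

The VC dimension really does grow with $T$ at a fixed range. Take $\Lambda\ge16$ and any $\lfloor T/2\rfloor$ points on a circle of radius $2$ around the origin. They are shattered by paths along polygons inscribed in the unit circle.

## 4 Generalization Bounds

We analyze the following policy $\widehat\pi_h$.

1. Form the Gaussian KDE $\widehat f$ with bandwidth $h$.
2. Choose any path $\widehat x$ that maximizes $V_1(\widehat f,\cdot)$.
3. At test time draw $G$, walk straight to $-hG$, and then follow $\widehat x-hG$ until the goal is found or time runs out.

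The first two steps are the method of [1]. The third makes the test cost a smoothed cost as well.

Our main lemma says that a slightly smaller goal can be found after a short delay. It is proved in Section A.2.

**Lemma 2 (Widening).** *For every $0<b\le1$, probability measure $\mu$ and path $x$, there is a path $y$ with*
$$V_{1-b}(\mu,y)\ge V_{1+b}(\mu,x)-\kappa(b).$$
*One may take $\kappa(b)=C\zeta\log(2+1/\zeta)$, where $\zeta=(db)^{1/3}+(v\sqrt d)^{1/4}$. For $d=2$ one may also take $\kappa(b)=C(\sqrt b+\sqrt v+1/\Lambda)$.*

In particular, optimality of $\widehat x$ gives
$$V_{1+b}(\widehat f,\widehat x)-V_1(\widehat f,\widehat x)\le\kappa(b).\tag{2}$$

This controls the mass just outside the swept region, but not the mass just inside it. We therefore approximate swept regions from the outside. The next two lemmas assume $n\ge\max\{4,d^{3/2}\Lambda\}$, and are proved in Sections A.3 and A.4.

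**Lemma 3 (Outer approximation).** *For $n^{-3}\le b\le1/d$ there is a finite family $\mathcal F_b$ of Borel sets with the following property. For every path, every $t$ and every probability measure $\nu$, some $A\in\mathcal F_b$ satisfies*
$$N_{1+b}(X_t)\subseteq A\subseteq N_{1+2b}(X_t)$$
*outside a set of $\nu$-measure at most $1/n$. One may take $\log|\mathcal F_b|\lesssim\sqrt d\Lambda/b$. For $d=2$ one may take $\log|\mathcal F_b|\lesssim\Lambda/\sqrt b$.*

**Lemma 4 (Thin shells).** *For $0<h\le1/d$, $0<b\le1$, and every path, $t$ and $\theta$,*
$$\Pr\big(\theta+hG\in N_{1+b}(X_t)\setminus N_1(X_t)\big)\le C\sqrt{\log n}\;b/h.$$

Combining the three lemmas across scales gives our upper bound (Section A.5).

**Theorem 5.** *Let $n\ge3$ and let $f$ be any prior. In each of the following cases, $\mathcal R(\widehat\pi_h)\lesssim T\delta$ with probability at least $1-1/n$.*

*(a) $n\le dT$, with $\delta=(d^{3/2}\Lambda/n)^{1/4}$ and $h=\delta^3/d$.*

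*(b) $d=2$ and $n\le\min\{T,\Lambda^3\}$, with $\delta=(\Lambda/n)^{1/2}$ and $h=\delta^2/2$.*

**Remark 1.** The bound on $\mathcal R/T$ does not depend on $T$, even logarithmically. Throughout the range $n\le dT$, the VC bound (1) is vacuous. At $n=\Lambda^3$, the planar regret is already about $1/v$, the time needed to travel one goal radius.

We next compare with Theorem 1. For regret $\varepsilon T$, that theorem asks for about $\varepsilon^{-(2+d/\alpha)}$ tasks, times a factor depending on $\Theta$ and the smoothness of $f$. For large $T$, Theorem 5 asks for about $d^{3/2}\Lambda\varepsilon^{-4}$. It needs neither a density nor a low-dimensional structure. On the other hand, Theorem 1 applies to general task families, while ours uses the geometry of navigation.

### 4.1 Matching Lower Bounds

Two unit balls differ substantially once their centers are $d^{-1/2}$ apart. A path thus visits about $\min\{T,\sqrt d\Lambda\}$ distinct balls. The next theorem shows that placing each one can take order $d$ training goals (Section A.6). Put
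$$M=\min\{T,\sqrt d\Lambda\},\qquad D=dM.$$

**Theorem 6.** *If $M\ge C$ and $n\le cD$, then for every learner there is a prior with $\mathbb E\mathcal R\ge T/4$. The prior is a finite mixture of uniform distributions on unit balls.*

**Corollary 7.** *If $M\ge C$ and $0<\varepsilon<1/4$, then*
$$cD\le n^*(\varepsilon)\le CD\varepsilon^{-6}\log^C(D/\varepsilon).$$

In the plane we also match the dependence on accuracy (Section A.7).

**Theorem 8.** *Let $d=2$, $v\le1$ and $n\ge\Lambda\ge100$. For every learner there is a prior with $\mathbb E\mathcal R\ge cT\sqrt{\Lambda/n}$.*

### 4.2 An Example Where Unsmoothed Training Fails

Our last result shows that the smoothing cannot simply be dropped (Section A.8).

**Theorem 9.** *Let $d=2$, $\Lambda\ge C$ and $\Lambda\le n\le c\min\{T,\Lambda^2/\log\Lambda\}$. There is a prior for which, with probability at least $1-1/n$, every ERM has regret at least $T/64$.*

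Half of the goals lie on the walls of a corridor that is slightly too wide to sweep in a straight line. The Bayes-optimal policy can weave gently and find all of them. An ERM weaves only as much as its training goals justify, and passes by a constant fraction of new goals.

Take $T\ge\Lambda^2$ and $n$ of order $\Lambda^2/\log\Lambda$. Every ERM then has regret of order $T$, while Theorem 5 gives $\mathcal R(\widehat\pi_h)\lesssim T/\sqrt\Lambda$ from the same data.

## 5 Related Work

The closest works are [1, 2]. MAMBA [8] improves the KDE bound for distributions that decompose into sub-tasks, and still relies on density estimation within each sub-task. Ye et al. [9] bound the number of training tasks through the complexity of the policy class or of the task distribution. Simchowitz et al. [10] bound the effect of a total variation error in the prior. Ajay et al. [11] analyze a goal-reaching model under distribution shift. For our problem, the best earlier distribution-free guarantee we know is (1). The VC bound behind it is tight for unrestricted unions of half-spaces when $d\ge4$ [6].

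With a known prior, our problem is a continuous minimum latency problem [12, 13], a subject studied mainly for its computational complexity. Kégl et al. [14] learn curves of bounded length under squared distance, a loss that is continuous in the curve. Training on a smoothed sample is known as vicinal risk minimization [15].

Several tools are borrowed. Inequality (2) plays the role of a one-sided margin condition [16], though here it is derived rather than assumed. Lemma 3 uses randomized rounding to preserve inner products, as in [17], and its planar case adapts Dudley's approximation of convex sets [18]. Lemma 4 is a variant of Nazarov's inequality [19]. Theorem 8 combines Assouad's method [20] with the extremal property of non-overlapping tubes that goes back to Hotelling [21].

## 6 Discussion & Future Work

In goal navigation, the number of training tasks is governed by how much ground the agent can cover, and it grows only polynomially with the task dimension. KDE planning with a random shift is near optimal even when there is no density to estimate. Unsmoothed planning can need nearly quadratically more tasks.

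The optimal dependence on $\varepsilon$ for $d\ge3$ remains open. It would also be useful to find analogues of Lemma 2 for other dynamics, since that lemma is what lets our analysis dispense with smoothness of the prior.

## A Appendix

### A.1 Limitations

We treat one episode without obstacles, whereas the experiments in [1] use two episodes. As in the theory of [1], training goals are observed and planning is exact. We do not know whether the random shift in $\widehat\pi_h$ can be removed. Our lower bounds concern worst-case priors, not the uniform prior on a half-circle. Constants and logarithmic factors have not been optimized.

### A.2 Widening a Path

**Proof of Lemma 2, general case.** Let $\eta_0=\max\{(4db)^{1/3},(v\sqrt d)^{1/4}\}$. We may assume $\eta_0\le1/100$, since otherwise $\kappa(b)\ge1$ for large $C$. Put
$$j=\lfloor1/\eta_0\rfloor,\qquad\eta=1/j,\qquad a=\eta^2/d.$$
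Then $4b\le\eta a$ and $\sqrt a/v\ge j^3$. Let $k$ be the largest multiple of $j$ not exceeding $\sqrt a/v$. Thus $k\ge j^3$ and $\sqrt a/2\le kv\le\sqrt a$.

*Construction.* Pad $x$ with stationary steps and cut it into blocks of $k$ steps. Cut each block into pieces of $j$ steps. For a block with starting point $p$ and increments $\Delta_1,\dots,\Delta_k$, the new path does the following.

1. It draws $m=\lceil20\log j\rceil$ independent centered Gaussian vectors $Z$ with covariance
$$100\Big(a^2I+j\sum_{i=1}^k\Delta_i\Delta_i^\top\Big).$$
For each one with $\|Z\|\le50\eta\sqrt a$, it makes a round trip from $p$ to $p+Z$.
2. It traverses each piece translated by $\eta(q-p)$, where $q$ is the starting point of that piece.
3. It returns to the endpoint of the original block.

Each round trip takes at most $200\eta k$ steps. Consecutive translations differ by at most $\eta jv=v$, so changing translation takes one step per piece. The return takes at most $\eta k$ steps. A block therefore takes at most $(1+Cm\eta)k$ steps. Since $k\le\eta/v\le\eta T$, the block containing time $s$ is completed by time $s+Cm\eta T$.

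*Coverage.* Suppose $u=\theta-x_s$ has $\|u\|\le1+b$. Let $p$ and $q$ start the block and the piece that contain step $s$. We show that, with probability at least $1-\eta$, the new block comes within $1-b$ of $\theta$. If $\|u\|<1/2$, the translate of $x_s$ does so. Assume $\|u\|\ge1/2$.

If $\langle u,q-p\rangle\ge a$, the translate of $x_s$ again suffices:
$$\|u-\eta(q-p)\|^2\le(1+b)^2-2\eta a+\eta^2a\le(1-b)^2.$$

Otherwise, put $S^2=j\sum_i\langle u,\Delta_i\rangle^2$. Cauchy–Schwarz gives $\langle u,x_s-q\rangle\le S$, so $\langle u,x_s-p\rangle\le a+S$. Also
$$\mathbb E\|Z\|^2\le100(da^2+jkv^2)\le200\eta^2a,$$
so a draw is discarded with probability at most $0.08$. The standard deviation of $\langle u,Z\rangle$ is $10\sqrt{a^2\|u\|^2+S^2}\ge7(a/2+S)$. A centered Gaussian exceeds its standard deviation with probability above $0.15$. Hence, with probability at least $1/20$, the draw is kept and $\langle u,Z\rangle\ge7(a/2+S)$. In that event $\|x_s-p-Z\|\le2\sqrt a$, and
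$$\begin{aligned}\|\theta-p-Z\|^2&=\|u\|^2+2\langle u,x_s-p\rangle-2\langle u,Z\rangle+\|x_s-p-Z\|^2\\&\le(1+b)^2+2(a+S)-(7a+14S)+4a\le(1-b)^2.\end{aligned}$$
All $m$ draws fail with probability at most $\eta$.

Truncate the new path to $T$ steps, padding it if necessary, and call it $y$. For every $\theta$ we have shown
$$\mathbb E\,\tau_{1-b}(y,\theta)\le\tau_{1+b}(x,\theta)+Cm\eta T.$$
Integrate over $\mu$ and fix a realization that is at least as good as the average. ∎

The planar case uses a selection lemma.

**Lemma 10.** *Let $Y\subset\mathbb R^2$ be finite with diameter at most $1/4$. Let $1\le\rho\le2$ and $0<b\le1$. There is $Y'\subseteq Y$ with $|Y'|\le C/\sqrt b$ and $N_\rho(Y)\subseteq N_{\rho+b}(Y')$.*

**Proof.** Place the origin at a point of $Y$, and let $e_\phi=(\cos\phi,\sin\phi)$. The disc of radius $\rho$ around $y\in Y$ contains the origin and has radial function
$$R_y(\phi)=\langle y,e_\phi\rangle+\sqrt{\rho^2-\langle y,e_\phi^\perp\rangle^2}.$$
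Its first two derivatives are bounded by an absolute constant $C_0$. So $F_y=R_y+C_0\phi^2$ and $F=\max_yF_y$ are convex on $[0,2\pi]$, with bounded slopes.

Partition $[0,2\pi]$ into $O(1/\sqrt b)$ intervals of length at most $\sqrt b$, in whose interiors the subgradients of $F$ vary by at most $\sqrt b$. In each interval, pick an interior angle and a maximizing $y$. The tangent to $F_y$ at that angle supports $F$ and lies below $F_y$. Hence $F-F_y\le b$ on the interval. Every point of $N_\rho(Y)$ is thus within $b$ of a selected disc. ∎

**Proof of Lemma 2, planar case.** Replace $b$ by $\max\{b,v\}$. We may assume $b\le1/20$. Cut the path into blocks of $k=\lfloor1/(4v)\rfloor$ steps, and apply Lemma 10 to each block with $\rho=1+b$. At each selected point, insert four round trips to distance $10b$, one in each signed coordinate direction.

A goal within $1+b$ of a block has displacement $u$ from some selected point with $\|u\|\le1+2b$. If $\|u\|>1-b$, one of the four directions $e$ gives
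$$\|u-10be\|^2\le(1+2b)^2-10\sqrt2\,b(1-b)+100b^2\le(1-b)^2.$$
So the new block comes within $1-b$ of the goal. It has $O(\sqrt b/v)=O(k\sqrt b)$ extra steps. Each goal is therefore delayed by at most $k+C\sqrt b\,T$, and $k\le T/\Lambda$. ∎

### A.3 Outer Approximation of Swept Regions

Every $X_t$ has an $r$-net consisting of at most $1+\Lambda/r$ of its points. To obtain one, scan the points in time order and keep each point that is more than $r$ from the last one kept.

**Proof of Lemma 3.** Let $y_1,\dots,y_m$ be such a $b/8$-net of $X_t$, and let $y_0=0$. Then $m\le9n^4$ and $\sum_i\|y_i-y_{i-1}\|\le\Lambda$. Put $\beta=cb/\sqrt{\log n}$, draw $U$ uniformly from $[0,\beta)^d$, and round coordinatewise:
$$z_i=\lfloor(y_i+U)/\beta\rfloor,\qquad\widetilde y_i=\beta(z_i+\tfrac12\mathbf 1)-U.$$
Each error $e_i=\widetilde y_i-y_i$ is uniform on $[-\beta/2,\beta/2]^d$. In particular, $\|e_i\|^2\le d\beta^2/4\le b/4$. Moreover, $z_0=0$ and
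$$\mathbb E\sum_i\|z_i-z_{i-1}\|_1=\frac1\beta\sum_i\|y_i-y_{i-1}\|_1\le\frac{\sqrt d\Lambda}{\beta}.$$

Call $\theta$ *bad* if $|\langle e_i,y_i-\theta\rangle|>(b/8)\|y_i-\theta\|$ for some $i\ge1$. By Hoeffding's inequality, a fixed $\theta$ is bad with probability at most $2me^{-b^2/(32\beta^2)}$. This is at most $1/(4n)$ for small $c$. By Markov's inequality, we can fix $U$ so that the bad set has $\nu$-measure at most $1/n$ and
$$\sum_i\|z_i-z_{i-1}\|_1\le K:=\lceil2\sqrt d\Lambda/\beta\rceil.$$

Suppose $\theta$ is not bad. If $\theta\in N_{1+b}(X_t)$, then $\|y_i-\theta\|\le1+9b/8$ for some $i\geq 1$, and
$$\|\widetilde y_i-\theta\|^2\le(1+10b/8)^2+b/4\le(1+11b/8)^2.$$
If $\theta\notin N_{1+2b}(X_t)$, then $\|\widetilde y_i-\theta\|>1+15b/8$ for all $i\geq 1$.

Keeping the $z_i$ fixed, replace $U$ in $\widetilde y_i$ by its nearest point in a fixed $b/8$-net of the cube. This net can be chosen with at most $(C\sqrt d)^d$ points. The union $A$ of the balls of radius $1+3b/2$ around the resulting centers satisfies both inclusions outside the bad set.

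Finally, $\{z_1,\dots,z_m\}$ is a subset of the vertices of a $K$-step nearest-neighbor lattice walk from $0$. So $A$ belongs to a fixed family of size at most $(2d)^K2^{K+1}(C\sqrt d)^d$. Its logarithm is $\lesssim\sqrt d\Lambda/b$, because $1/b\ge d$.

For $d=2$, partition $X_t$ into $O(\Lambda)$ sets of diameter at most $1/4$. Apply Lemma 10 to each, with $\rho=1+b$ and tolerance $b/3$. Round the $O(\Lambda/\sqrt b)$ selected points to a fixed grid, moving each by at most $b/3$. Let $A$ be their $(1+5b/3)$-neighborhood. Both inclusions hold everywhere, and each center has $O(\Lambda^2/b^2)$ possible values. ∎

### A.4 Gaussian Mass of Thin Shells

**Proof of Lemma 4.** Let $Q(g)=\min_{x\in X_t}\|\theta+hg-x\|^2$, with minimizer $x^*(g)$. The function $Q-h^2\|g\|^2$ is concave, so $\Delta Q\le2dh^2$ in the sense of distributions. Almost everywhere, $\nabla Q=2h(\theta+hg-x^*)$ and $\|\nabla Q\|^2=4h^2Q$.

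Put $b'=(1+b)^2-1\le3b$ and $\psi(q)=\min\{b',(1+b'-q)_+\}$. Test the distributional inequality against $\psi(Q)$ times the Gaussian density. This test function is nonnegative, Lipschitz and compactly supported, and we obtain
$$\mathbb E\big[\mathbf 1\{1<Q<1+b'\}\|\nabla Q\|^2\big]\le2dh^2b'-\mathbb E\big[\psi(Q)\langle G,\nabla Q\rangle\big].$$

Let $\Pi$ be the projection onto the unit ball, and let $\Gamma=\max_{x\in X_t}|\langle G,\Pi(x-\theta)\rangle|$. Where $\psi(Q)>0$, we have $\|x^*-\theta\|\le2+h\|G\|$. There,
$$-\langle G,\nabla Q\rangle\le2h\langle G,x^*-\theta\rangle\le2h(2+h\|G\|)\Gamma.$$
The map $\Pi$ is $1$-Lipschitz, and $X_t$ has a $d^{-1/2}$-net of size at most $2n$. So $\Gamma$ is at most $\|G\|/\sqrt d$ plus the maximum over that net, which gives $\mathbb E\Gamma^2\le C\log n$. Cauchy–Schwarz now yields
$$4h^2\Pr(1<Q<1+b')\le b'\big(2dh^2+Ch\sqrt{\log n}\big).$$
Finally, $d\le1/h$ and the event $Q=1+b'$ is null. ∎

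### A.5 Regret of the KDE Policy

**Proof of Theorem 5.** We may assume $n\ge\max\{4,d^{3/2}\Lambda\}$, since otherwise the bound is trivial. Then $1/(2n)\le h\le1/d$. In case (b), use the planar versions of Lemmas 2 and 3.

*Scales.* Put $b_i=2^{-i}/d$, and let $J$ be the first index with $b_J\le h/n$. Then $b_J\ge n^{-3}$ and $J\le C\log n$. Write $\mathcal F_i=\mathcal F_{b_i}$. Let $\omega_i=\min\{1,C\sqrt{\log n}\,b_i/h\}$ be the bound of Lemma 4 for width $2b_i$. For $i<J$, put
$$z_i=\log\big(2n(J+1)|\mathcal F_i||\mathcal F_{i+1}|\big),\qquad\xi_i=\max\{1,b_i/h\},\qquad\kappa_i=\kappa(2h\xi_i).$$

In case (a), $n\le dT$ gives $(v\sqrt d)^{1/4}\le\delta$. Hence $\kappa_i\lesssim\delta\xi_i^{1/3}$ and $\omega_iz_i/n\lesssim\delta/\xi_i$.

In case (b), the assumptions give $\sqrt v\le\delta$ and $1/\Lambda\le\delta$. Hence $\kappa_i\lesssim\delta\sqrt{\xi_i}$ and $\omega_iz_i/n\lesssim\delta/\sqrt{\xi_i}$.

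In both cases,
$$\frac{z_0}{n}\lesssim\delta^2,\qquad\frac{\omega_iz_i}{n}\lesssim\delta,\qquad\frac{\kappa_i\omega_iz_i}{n}\lesssim\delta^2.\tag{3}$$

*Concentration.* For $(A,A')\in\mathcal F_i\times\mathcal F_{i+1}$, define
$$\phi_{A,A'}(\theta)=\min\{\omega_i,\Pr(\theta+hG\in A\setminus A')\}.$$
Apply (I1) with $z=z_i$ to each of these functions. Apply Hoeffding's inequality to $\Pr(\theta+hG\in A)$ for each $A\in\mathcal F_0$, to get $\widehat f(A)-\bar f(A)\le\sqrt{z_0/n}$. All these inequalities hold together with probability at least $1-1/(2n)$. We work on this event.

*Chaining from outside.* Fix $t$ and let $X=\{\widehat x_1,\dots,\widehat x_t\}$. Write $N=N_1(X)$ and $S_i=N_{1+2b_i}(X)\setminus N$. Apply Lemma 3 with $\nu=(\widehat f+\bar f)/2$ to obtain $A_i\in\mathcal F_i$. The union $E$ of the exceptional sets has mass at most $e=2(J+1)/n$ under both $\widehat f$ and $\bar f$.

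Outside $E$ we have $A_0\supseteq\dots\supseteq A_J\supseteq N$, so there
$$\mathbf 1_N=\mathbf 1_{A_0}-\sum_{i<J}\mathbf 1_{A_i\setminus A_{i+1}}-\mathbf 1_{A_J\setminus N}.$$
Let $\phi_i=\phi_{A_i,A_{i+1}}$. Since $A_i\setminus A_{i+1}\subseteq S_i\cup E$, Lemma 4 shows that the truncation in $\phi_i(\theta)$ removes at most $\Pr(\theta+hG\in E)$. Therefore
$$\bar f(A_i\setminus A_{i+1})\le\int\phi_i\,df+e,\qquad\int\phi_i\,df_n\le\widehat f(A_i\setminus A_{i+1})\le\widehat f(S_i)+e.$$
Also $\bar f(A_J\setminus N)\le\omega_J+e\lesssim1/n$. Integrating the identity against $\widehat f-\bar f$ gives
$$\widehat f(N)-\bar f(N)\lesssim\sqrt{\frac{z_0}n}+\sum_{i<J}\left(\sqrt{\frac{\omega_iz_i\widehat f(S_i)}n}+\frac{\omega_iz_i}n\right)+\frac1n.$$
By (2), the average of $\widehat f(S_i)$ over $t$ is at most $\kappa_i$. Averaging, and using Jensen's inequality and (3), we get
$$V_1(\widehat f,\widehat x)-V_1(\bar f,\widehat x)\lesssim\delta.\tag{4}$$

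*Comparison with the optimum.* Let $b=C_1h\sqrt{\log n}$ for a large constant $C_1$. If $b>1$, the theorem is trivial because $\delta\ge h$. Otherwise, Lemma 2 gives a path $y$, independent of the sample, with
$$V_{1-b}(f,y)\ge\max_xV_1(f,x)-\kappa(b),\qquad\kappa(b)\lesssim\delta.$$
If $\|u\|\le1-b$, then with probability at least $1-2/n$,
$$\|u+hG\|^2\le1-b+2h\sqrt{2\log n}+h^2(2d+4\log n)\le1.$$
Hence $V_1(\bar f,y)\ge V_{1-b}(f,y)-2/n$. By optimality of $\widehat x$ and Hoeffding's inequality, with probability at least $1-1/n^2$,
$$V_1(\widehat f,\widehat x)\ge V_1(\widehat f,y)\ge V_1(\bar f,y)-\sqrt{\log n/n}.$$
Together with (4), this gives $\max_xV_1(f,x)-V_1(\bar f,\widehat x)\lesssim\delta$.

*The shift.* The point $\widehat x_t-hG$ is within $1$ of $\theta$ exactly when $\widehat x_t$ is within $1$ of $\theta+hG$. The initial walk takes $\lceil h\|G\|/v\rceil$ steps. So the value of $\widehat\pi_h$ under $f$ is at least
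$$V_1(\bar f,\widehat x)-h\sqrt d/\Lambda-1/T\ge V_1(\bar f,\widehat x)-2\delta.\qquad∎$$

### A.6 The Lower Bound in Every Dimension

**Proof of Theorem 6.** We use two elementary estimates:
$$|B(x)\setminus B(y)|\le\sqrt d\,\|x-y\|\,|B|,\qquad|B(x)\cap B(y)|\le e^{-d\|x-y\|^2/8}|B|.\tag{5}$$
The first holds because the $(d-1)$-dimensional unit ball has volume at most $\sqrt d|B|$. The second holds because the intersection lies in a ball of squared radius $(1-\|x-y\|^2/4)_+$. By the first, every path satisfies $|N_1(X_T)|\le(1+M)|B|$.

*The priors.* Let $K=16000$ and $m=\lfloor M/(12K)\rfloor$. For $M\ge12K$ we have $m\ge1$ and $1+M\le48Km$. Let $\mathbf G=(G_1,\dots,G_m)$ consist of independent standard Gaussian vectors. With $e_1$ the first coordinate vector, put
$$c_j=\frac{jK}{\sqrt d}e_1+\frac KdG_j,\qquad f_{\mathbf G}=\frac1m\sum_{j=1}^m\mathrm{Unif}(B(c_j)).$$

*An informed agent succeeds.* With $c_0=0$, we have $\mathbb E\|c_j-c_{j-1}\|\le2K/\sqrt d$. The expected number of steps needed to visit all centers in order is at most
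$$m\Big(1+\frac{2K}{v\sqrt d}\Big)\le\frac{3KmT}M\le\frac T4.$$
So $\mathbb E\max_xV_1(f_{\mathbf G},x)\ge3/4$.

*A fixed path fails.* Let $\widetilde f=\mathbb Ef_{\mathbf G}$ and $\chi=1+K^2/(2d)$. Let $(c'_k)$ be an independent copy of the centers. By (5) and a Gaussian integral,
$$\int\widetilde f^{\,2}\le\frac1{m^2|B|}\sum_{j,k}\mathbb Ee^{-d\|c_j-c'_k\|^2/8}=\frac{\chi^{-d/2}}{m^2|B|}\sum_{j,k}e^{-(j-k)^2K^2/(8\chi)}\le\frac{20}{K^2m|B|}.$$
The last step uses $\chi^{d/2}\ge K^2/4$, $\chi\le K^2/2$ and $\sum_{i\in\mathbb Z}e^{-i^2/4}<5$. By Cauchy–Schwarz, every path has $\widetilde f(N_1(X_T))\le\sqrt{960/K}\le1/4$.

*Each goal carries bounded information.* Let $U$ be uniform on $B$ and let $Z=(K/d)G$. Revealing the mixture component gives $I(\mathbf G;\theta_1)\le\mathsf h(U+Z)-\log|B|$, where $\mathsf h$ is differential entropy.

The function $e^{-d(\|y\|^2-1)_+}$ has integral at most $2|B|$, because $s^{d-1}e^{-d(s^2-1)}\le e^{-d(s-1)}$ for $s\ge1$. Entropy is at most cross-entropy, so
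$$I(\mathbf G;\theta_1)\le\log2+d\,\mathbb E\big[2|\langle U,Z\rangle|+\|Z\|^2\big]\le\log2+2K+K^2\le2K^2.$$
The goals are conditionally i.i.d., so the learner's path $x$ satisfies $I(\mathbf G;x)\le2K^2n$.

*Conclusion.* By (5), the map $\mathbf G\mapsto f_{\mathbf G}(A)$ is $K/\sqrt{dm}$-Lipschitz for every Borel set $A$. Hence (I2) gives
$$\mathbb EV_1(f_{\mathbf G},x)\le\mathbb Ef_{\mathbf G}(N_1(X_T))\le\frac14+2K^2\sqrt{\frac n{dm}}.$$
This is at most $1/2$ when $n\le dm/(64K^4)$. The average regret is then at least $T/4$, so some value of $\mathbf G$ gives the required prior. ∎

**Proof of Corollary 7.** The lower bound is Theorem 6. For the upper bound, let $n_0=\lceil C'D\varepsilon^{-4}\log^{C'}(D/\varepsilon)\rceil$ with $C'$ large. If $n_0\le dT$, then $D=d^{3/2}\Lambda$, and $n_0$ tasks suffice by Theorem 5(a). Otherwise $dT<n_0$, and $Cn_0\varepsilon^{-2}\log n_0$ tasks suffice by (1). ∎

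### A.7 The Lower Bound in the Plane

**Proof of Theorem 8.** Let $f_0$ be the uniform density on $R=[-1,\Lambda+1]\times[-4,4]$, and let $m=\lfloor\Lambda/100\rfloor$. For $1\le j\le m$, let $Q_j^\pm$ be the axis-parallel unit square centered at $(20j,\pm2)$. For $\sigma\in\{\pm1\}^m$, define
$$f_\sigma=f_0\Big(1+\eta\sum_j\sigma_j(\mathbf 1_{Q_j^+}-\mathbf 1_{Q_j^-})\Big),\qquad\eta=\frac14\sqrt{\Lambda/n}.$$
Then $V_1(f_\sigma,x)=V_1(f_0,x)+\frac\eta{|R|}\sum_j\sigma_jw_j(x)$, where
$$w_j(x)=\frac1T\sum_t\big(|N_1(X_t)\cap Q_j^+|-|N_1(X_t)\cap Q_j^-|\big)\in[-1,1].$$

Choose a smooth $\varphi$ with $\varphi(0)=0$, $|\varphi|\le2$, $|\varphi'|\le1$ and $|\varphi''|\le1/4$, equal to $2\sigma_j$ on each $[20j-2,20j+2]$. Let $x^\sigma$ move to the right along its graph, in chords of length exactly $v$. By time $T/2$ it covers each square $Q_j^{\sigma_j}$, and it never comes within $1$ of the opposite square. Thus $\sigma_jw_j(x^\sigma)\ge1/2$.

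We claim that every $x^\sigma$ is optimal for $f_0$. Any path satisfies
$$|N_1(X_t)|\le\pi+(t-1)|B(ve_1)\setminus B|.$$
Equality holds if all steps have length $v$ and, for each $\theta$, the times with $x_t\in B(\theta)$ are consecutive. Suppose two points of the graph lie in $B(\theta)$, where $\theta=(\theta',\theta'')$. Between them, $|\varphi-\theta''|\le2$. The squared distance to $\theta$ is then convex there, since its second derivative is $2(1+\varphi'^2+(\varphi-\theta'')\varphi'')>0$. So the times are consecutive. The region swept by $x^\sigma$ lies in $R$, which proves the claim.

If $\sigma$ and $\sigma'$ differ in one coordinate, then $\mathrm{KL}(f_\sigma\|f_{\sigma'})\le16\eta^2/|R|\le2\eta^2/\Lambda$. By Pinsker's inequality, the corresponding samples are within total variation $1/4$. For uniform $\sigma$, the learner's path $x$ thus has $\mathbb E\sigma_jw_j(x)\le1/4$. Comparing with $x^\sigma$,
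$$\frac{\mathbb E\mathcal R}T\ge\frac\eta{|R|}\sum_j\Big(\frac12-\frac14\Big)\ge c\sqrt{\Lambda/n}.\qquad∎$$

### A.8 Failure of Empirical Risk Minimization

**Proof of Theorem 9.** Put $\ell=\Lambda/8$ and $w=\beta\ell/n$, where $\beta$ is a small absolute constant. The constant $c$ in the theorem is chosen after $\beta$, with $c\le\beta^3$. Other constants in this proof do not depend on $\beta$. We may assume $\ell\ge16$, $w\le\beta/8$ and $v\le w/12$.

With probability $1/2$, the goal is the *far goal* $(4\ell,0)$. Otherwise it is a *wall goal* $(s,\pm(1+w^2))$, with $s$ uniform on $[0,\ell]$ and a uniform sign. Assign $s=4\ell-1$ to the far goal. Define the *excess* of a goal as $v\tau_1(x,\theta)-s$. It is always at least $-1$, and minimizing expected cost is the same as minimizing expected excess.

*Step 1: comparison paths.* Divide the horizontal axis into cells of length $w$, and mark $N$ of the cells that meet $[0,\ell]$. In each marked cell, replace the axis by a triangular wave through the heights $0,3w^2,-3w^2,0$, with slopes $\pm12w$. This adds length at most $72Nw^3$. Follow the resulting curve in chords of length $v$.

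In each marked cell, the path reaches a height of at least $2w^2$ and a height of at most $-2w^2$. Since $(1-w^2)^2+w^2\le1$, it finds every wall goal over that cell. Those goals, and the far goal, have excess at most $w+72Nw^3$.

Marking the cells of the training goals shows that an ERM has average training excess at most
$$w+72\beta\ell w^2.\tag{6}$$
Marking all cells shows that the optimal expected excess is at most $w+144\ell w^2\le\ell/16$.

*Step 2: a typical sample.* Divide $[0,\ell]$ into $k=\lfloor n/(100\log n)\rfloor$ intervals of length $\lambda=\ell/k$. By Chernoff bounds, with probability at least $1-1/n$, the following hold:

- At least $n/3$ training goals are far goals.
- Each interval has between $n/(8k)$ and $n/(2k)$ training goals on each wall.

Assume this event, and fix any path that is optimal for $f_n$. It finds the far goal at some time $\tau\le T$. Otherwise its average excess would be at least $4\ell/3-1$, contradicting (6).

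Interpolate the path linearly, and write it as $(p(t),q(t))$. Define its *waste* measure on $\mathbb R$ by
$$\mu(I)=\int_0^\tau\mathbf 1\{p(t)\in I\}\,(v-p'(t))\,dt,\qquad W=\mu(\mathbb R)=v\tau-p(\tau).$$
The far goal has excess at least $W$.

Call a wall goal *early* if it is found by time $\tau$, and *late* otherwise. A late goal has excess at least $2\ell$. An early goal has excess at least $-g$, where its *offset* $g\le1$ is its horizontal distance from the agent when it is found.

*Step 3: covering both walls is wasteful.* Consider two early goals on opposite walls, with offsets $g,g'$. Put $\rho=\max\{w,g,g'\}$. We claim that if $z$ is within $\rho$ of the horizontal coordinates of both goals, then
$$\mu([z-3\rho,z+3\rho])\ge\rho^3/36,\qquad\text{so}\qquad\mathsf M\mu(z)\ge\rho^2/216.\tag{7}$$

The upper goal is found from height at least $1+w^2-\sqrt{1-g^2}\ge w^2+g^2/2$, and symmetrically for the lower goal. The two positions of the agent thus differ vertically by at least $\rho^2/2$. Both are horizontally within $2\rho$ of $z$.

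If $|p-z|\le3\rho$ throughout the time between them, the waste in that time is at least $\sqrt{16\rho^2+\rho^4/4}-4\rho\ge\rho^3/36$. Otherwise the path crosses $[z-3\rho,z-2\rho]$ or $[z+2\rho,z+3\rho]$ from right to left, and wastes at least $\rho$ there. This proves (7).

*Step 4: an ERM wastes little.* Consider one of the $k$ intervals $I$. If all its training goals on one wall are late, the total excess of its training goals is at least $2\ell n/(8k)-n/k\ge0$.

Otherwise, let $g_I$ be the largest offset among its early training goals. If $g_I\ge\lambda$, pair that goal with an early training goal over $I$ on the other wall. Then (7) gives $g_I\le C\sqrt{\mathsf M\mu(z)}$ for every $z\in I$.

In all cases, the total excess over $I$ is at least $-(n/k)\big(\lambda+C\inf_I\sqrt{\mathsf M\mu}\big)$. By (I3),
$$\int_0^\ell\sqrt{\mathsf M\mu}\le\int_0^\infty\min\{\ell,3W/y^2\}\,dy=2\sqrt{3W\ell}.$$
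Sum over the intervals and the far goals, and compare with (6):
$$W/3-\lambda-C\sqrt{W/\ell}\le w+72\beta\ell w^2.$$
Since $w\le\lambda$ and $1/\ell\le\lambda$, it follows that $W\le C(\beta\ell w^2+\lambda)$. The assumption $n\le c\Lambda^2/\log\Lambda$ gives
$$\frac\lambda{\ell w^2}\le\frac{Cn\log n}{\beta^2\ell^2}\le C\beta.$$
Thus $W\le C\beta\ell w^2$.

*Step 5: many test goals are late.* If both goals $(s,\pm(1+w^2))$ are early, then (7) gives $\mathsf M\mu(s)\ge w^2/216$. By (I3), the set of such $s$ has measure at most $CW/w^2\le C\beta\ell$. This is at most $\ell/2$ for small $\beta$.

A test goal is therefore a late wall goal with probability at least $1/8$. The expected excess of the path is at least $\ell/4-1$, and its regret is at least
$$\frac{\ell/4-1-\ell/16}{v}\ge\frac{\ell}{8v}=\frac T{64}.$$
A randomized ERM almost surely follows a path that is optimal for $f_n$, so the same bound holds for it. ∎
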